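\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\Cv{\mathcal{C}}
\def\Dc{\mathcal{D}}
\def\G{\mathcal{G}}
\def\ind{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Card}{Card}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sel}{sel}
\DeclareMathOperator{\tr}{tr}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Minimax estimation of Sobol indices of any order in stochastic models with kinks, with an application to Epidemiology}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Sobol index of a group of $d$ inputs is the share of the output variance that this group explains. Its estimation from one sample of $n$ independent runs is usually studied under smoothness assumptions, which are hard to check for a stochastic model and which fail when maxima or minima create kinks. We assume instead that the mean response is a bounded convex function, or a difference of two such functions. In the convex case, we prove that the minimax root mean square error is of order $n^{-1/2}$ for $d\le 7$, and $n^{-(7d+24)/((d+4)(d+6))}$ for $d\ge 8$. For differences of convex functions, it is of order $n^{-1/2}$ for $d\le 6$, and $n^{-(6d+8)/(d^2+7d+8)+o(1)}$ for $d\ge7$. Both classes have the metric entropy of twice differentiable functions, for which the elbow is at $d=8$. Beyond the elbows, no quadratic estimator is optimal. Our estimators rest on anisotropic coverings obtained from a self-concordant barrier. The results apply to epidemics on contact graphs, uniformly in the graph and in the population size.
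\end{abstract}

\section{Introduction}

Consider a stochastic model $Y=f(X,\varepsilon)$, where $X=(X_1,\dots,X_p)$ is a vector of uncertain parameters with a known distribution, $\varepsilon$ is an independent noise that the user does not control, and $|Y|\le1$. For a group $u\subset\{1,\dots,p\}$ of $d$ inputs, the closed Sobol index \cite{sobol} is
\begin{equation}\label{def:S}
S=\frac{\Var\big(h(X_u)\big)}{\Var(Y)},\qquad\text{where } h(z)=\E(Y\mid X_u=z).
\end{equation}
Interaction indices and total indices are linear combinations of such quantities. The classical estimators, such as Jansen's \cite{jansen}, need additional runs for each group. When runs are expensive, one wishes to compute all the indices from the same $n$ independent copies of $(X,Y)$.

Castellan, Cousien and Tran \cite{cct} do this for $d=1$ with warped wavelets, under a Besov condition, and they leave the indices of higher order as an open problem. Other estimators for $d=1$ are studied in \cite{daveigagamboa,ranks}. For larger groups, nearest neighbours are known to have a negligible bias when $d\le3$ \cite{devroye}, and kernel estimators are asymptotically normal under a H\"older regularity larger than $d/2$ \cite{daveiga}; see \cite{dettehan} for recent work on efficient estimation. The general picture comes from the theory of quadratic functionals \cite{bickelritov,birgemassart,laurent,robins}. On a H\"older ball of regularity $\alpha$, the minimax error is of order $n^{-1/2}+n^{-4\alpha/(4\alpha+d)}$, with an elbow at $d=4\alpha$.

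A modeller can seldom bound the derivatives of $h$. Many models are built with maxima and minima: an infection follows the fastest path, a queue is served up to a capacity, a cost is the value of a linear program. These operations create kinks, whose positions and directions are unknown. What can often be read from the model is that $h$ is convex or concave, or that it is a difference of convex functions. The latter property is preserved by sums, products, maxima, minima and compositions \cite{hartman}. The minimax rate for estimating a bounded convex regression function on a cube is known, and it is the same as for regularity 2 \cite{hanwellner}. To our knowledge, the rate for its Sobol index, or for its squared norm, was not known.

In Section \ref{sec:est}, we determine this rate up to constants for convex functions, and we find its exact exponent for differences of convex functions. The error is of order $n^{-1/2}+n^{-a}$, with the following exponents.
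\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|lcc|}
\hline
Assumption on $h$ & Exponent $a$ & Rate $n^{-1/2}$ if and only if\\
\hline
H\"older regularity 2 (known) & $\frac{8}{d+8}$ & $d\le8$\\
Convex & $\frac{7d+24}{(d+4)(d+6)}$ & $d\le7$\\
Difference of convex functions & $\frac{6d+8}{d^2+7d+8}+o(1)$ & $d\le6$\\
\hline
\end{tabular}
\end{center}
The three classes have metric entropies of the same order, so entropy does not govern this problem. The usual methods do not reach the new exponents. The first order correction of a plug-in estimator leaves a bias of order $n^{-4/(d+4)}$. We also show that quadratic estimators, which include wavelet and kernel estimators with a fixed resolution, cannot do better than $n^{-6/(d+6)}$.

The closest earlier work is that of Cai and Low \cite{cailow}, who proved that quadratic estimators can be suboptimal on $\ell_q$ and Besov bodies with $q<2$. These bodies are described by the sizes of the coefficients in one basis, and our classes have no such description. We keep the second order correction of \cite{bickelritov,laurent,robins}, and, as in Laurent and Massart \cite{laurentmassart} and in \cite{cct}, we let the data choose the approximation. The new ingredients are two approximation theorems for convex functions and two matching lower bounds. The first theorem bounds a localized Kolmogorov width, a notion used for testing in ellipsoids by Wei and Wainwright \cite{wei}. The second bounds the entropy that remains once a fixed linear space has been removed.

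In Section \ref{sec:epi}, we check our assumptions for the spread of a chronic infection on a contact graph, a setting suggested by the hepatitis C study of \cite{cct}. Section \ref{sec:concl} concludes, and the proofs are in Section \ref{sec:proofs}.

The letters $c$ and $C$ stand for positive constants whose values may change. Unless stated otherwise, they depend only on $d$ and on the numbers $\kappa$ and $\sigma_0$ below. All risk bounds are meant for $n$ large enough.

\section{Non-parametric estimators of the Sobol indices of order $d$}\label{sec:est}

Write $Z=X_u$. We assume that, after a change of scale, $Z$ has a known law $\mu$ on $(0,1)^d$, with a density between $1/\kappa$ and $\kappa$. This density need not be continuous, and the inputs may be dependent. We denote by $\|\cdot\|$ and $\dist$ the norm and the distance of $L^2(\mu)$, and by $\|\cdot\|_2$ the norm for Lebesgue measure. With $V=\|h\|^2$, we have $S=(V-\E(Y)^2)/\Var(Y)$.

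We observe independent copies $(Z_i,Y_i)_{1\le i\le n}$ of $(Z,Y)$, and we may suppose that $n=2m$ is even. Let $\bar Y$ and $\widehat\sigma^2$ be the empirical mean and variance of the outputs. To an estimator $\widehat V$ of $V$ we associate
\begin{equation}\label{def:Shat}
\widehat S=\text{the point of $[0,1]$ nearest to }\frac{\widehat V-\bar Y^2}{\widehat\sigma^2},
\end{equation}
with $\widehat S=0$ if $\widehat\sigma=0$.

\subsection{Definitions}

Let $\Cv$ be the set of convex functions from $(0,1)^d$ to $[-1,1]$, and let
\[
\Dc=\Cv-\Cv=\{h_1-h_2:\ h_1,h_2\in\Cv\}.
\]
No Lipschitz bound is imposed. Fix $\sigma_0^2\in(0,1/2]$. For $\mathcal F=\Cv$ or $\Dc$, the minimax risk is
\[
\mathcal R_n(\mathcal F)=\inf_{\widehat S}\ \sup\ \E\big[(\widehat S-S)^2\big].
\]
The infimum is over all estimators. The supremum is over the laws of $(Z,Y)$ such that $Z\sim\mu$, $|Y|\le1$, $\Var(Y)\ge\sigma_0^2$ and $h\in\mathcal F$. We set
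\begin{equation}\label{def:exponents}
\alpha_d=\frac{7d+24}{(d+4)(d+6)},\qquad s=\frac{6d+8}{d(d+1)},\qquad \beta_d=\frac{s}{1+s}=\frac{6d+8}{d^2+7d+8}.
\end{equation}

The estimators are built from the next two results.

\begin{prop}\label{prop:convex}
Let $h_0\in\Cv$, let $0<\eta\le1$, and let $k\le1/\eta$ be a positive integer. There is a linear space $W\subset L^2(\mu)$ containing $h_0$, with $\dim W\le C\eta^{-d/2}k^d$, such that
\[
\dist^2(h,W)\le \frac{C}{k^3}\big(\eta^2+\|h-h_0\|^2\big)\qquad\text{for all }h\in\Cv.
\]
\end{prop}

\begin{prop}\label{prop:dc}
For every $M\ge2$, there are a linear space $W\subset L^2(\mu)$ and a finite set $\G$ of functions bounded by $C$ such that $\dim W\le CM^2$, $\log\Card(\G)\le CM\log M$, and
\[
\min_{g\in\G}\dist^2(h-g,W)\le CM^{-s}\qquad\text{for all }h\in\Dc.
\]
Moreover, the orthogonal projection $\Pi$ on $W$ satisfies $\|\Pi g\|_\infty\le C\|g\|_\infty$ for all bounded $g$.
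\end{prop}

For a finite set $\G$ of functions, let $\sel(\G)$ be a minimizer over $g\in\G$ of
\[
\|g\|^2-2\gamma_m(g),\qquad\text{where }\gamma_m(g)=\frac1m\sum_{i\le m}Y_i\,g(Z_i).
\]
Put $\eta_n=n^{-2/(d+4)}$. By \cite[Th.~3.1]{guntuboyinasen}, $\Cv$ has an $\eta_n$-net $\mathcal N\subset\Cv$ for the norm $\|\cdot\|$, with $\log\Card(\mathcal N)\le C\eta_n^{-d/2}=Cn\eta_n^2$.

\begin{definition}\label{def:est}
From the first half of the sample, define a function $\tilde h$ and a space $W$ in one of the following ways.
\begin{itemize}
\item[(a)] For the class $\Cv$, let $\tilde h=\sel(\mathcal N)$. Let $W$ be given by Proposition \ref{prop:convex} for $h_0=\tilde h$, $\eta=\eta_n$ and $k=\lceil\eta_n^{-d/(2d+12)}\rceil$.
\item[(b)] For the class $\Dc$, let $W$, $\G$ and $\Pi$ be given by Proposition \ref{prop:dc} for $M=(n/\log n)^{1/(1+s)}$. Let $\tilde h=\Pi\sel(\mathcal N-\mathcal N)+\sel\big((\mathrm{Id}-\Pi)\G\big)$.
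\end{itemize}
Let $K$ be the kernel of the orthogonal projection of $L^2(\mu)$ on $W$, let $\widetilde Y_i=Y_i-\tilde h(Z_i)$, and set
\begin{equation}\label{def:Vhat}
\widehat V^{(1)}=\frac1m\sum_{i>m}\big(2Y_i\tilde h(Z_i)-\tilde h^2(Z_i)\big)+\frac1{m(m-1)}\sum_{\substack{i,j>m\\ i\ne j}}\widetilde Y_i\widetilde Y_jK(Z_i,Z_j).
\end{equation}
Define $\widehat V^{(2)}$ by exchanging the two halves, and $\widehat V=(\widehat V^{(1)}+\widehat V^{(2)})/2$.
\end{definition}

The pair $(\tilde h,W)$ takes finitely many values, so no question of measurability arises.

The two constructions use different ideas. In case (a), we cover the cube by ellipsoids on which $\tilde h$ is almost affine. On each of them, $h-\tilde h$ is almost a small \emph{convex} function. Such a function is regular at all finer scales, with bounds proportional to its $L^2$ norm. Hence the first half of the sample tells us where, and in which directions, a finer resolution is needed. In case (b) this fails, because the kinks of $h_1$ and $h_2$ may nearly cancel. We use instead a fixed grid, and we show that the features that are too thin for this grid can be described with few parameters.

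\subsection{Statistical properties}

As in \cite{cct}, we first reduce the study of $S$ to that of $V$. We need the reduction in both directions.

\begin{lemma}\label{lem:SV}
For any $\widehat V$, the estimator \eqref{def:Shat} satisfies $\E[(\widehat S-S)^2]\le C\,\E[(\widehat V-V)^2]+C/n$. Conversely, for any estimator $\check S$ with values in $[0,1]$, the estimator $\check V=\check S\widehat\sigma^2+\bar Y^2$ satisfies $\E[(\check V-V)^2]\le C\,\E[(\check S-S)^2]+C/n$.
\end{lemma}

\begin{proof}
Let $e_n=|\bar Y^2-\E(Y)^2|+|\widehat\sigma^2-\Var(Y)|$, so that $\E(e_n^2)\le C/n$. Since $\widehat S\widehat\sigma^2$ is the point of $[0,\widehat\sigma^2]$ nearest to $\widehat V-\bar Y^2$, we have $\Var(Y)|\widehat S-S|\le|\widehat V-V|+2e_n$. Also, $|\check V-V|\le|\check S-S|+e_n$.
\end{proof}

The linear part of the error is
\[
\zeta_n=\frac1n\sum_{i=1}^n\big(2Y_ih(Z_i)-h^2(Z_i)\big)-V.
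\]
It is centered, and $\E(\zeta_n^2)\le C/n$.

\begin{theorem}\label{th:upper}
Assume that $Z\sim\mu$ and $|Y|\le1$. The estimators of Definition \ref{def:est} satisfy
\[
\E\big[(\widehat V-V-\zeta_n)^2\big]\le
\begin{cases}
C\,n^{-2\alpha_d}&\text{in case (a), if }h\in\Cv,\\[2pt]
C\,(\log n/n)^{2\beta_d}&\text{in case (b), if }h\in\Dc.
\end{cases}
\]
\end{theorem}

\begin{theorem}\label{th:lower}
We have $\mathcal R_n(\Cv)\ge c\,(n^{-1}+n^{-2\alpha_d})$. For every $\beta>\beta_d$, there is $c_\beta>0$ such that $\mathcal R_n(\Dc)\ge c_\beta\,(n^{-1}+n^{-2\beta})$. Both bounds already hold for outputs in $\{-1,1\}$.
\end{theorem}

The output in these lower bounds can be taken to depend on $X$ through $X_u$ only, so observing the other inputs does not help. Since $\alpha_d-1/2$ changes sign between $d=7$ and $d=8$, and $\beta_d-1/2$ between $d=6$ and $d=7$, we obtain the two elbows.

\begin{corollary}\label{cor:elbow}
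The minimax risks are
\[
\mathcal R_n(\Cv)\asymp n^{-1}\ \text{ if }d\le7,\qquad \mathcal R_n(\Cv)\asymp n^{-2\alpha_d}\ \text{ if }d\ge8,
\]
\[
\mathcal R_n(\Dc)\asymp n^{-1}\ \text{ if }d\le6,\qquad \mathcal R_n(\Dc)=n^{-2\beta_d+o(1)}\ \text{ if }d\ge7.
\]
\end{corollary}

In the two parametric regimes, Theorem \ref{th:upper} shows that $\sqrt n(\widehat V-V-\zeta_n)$ tends to $0$ in $L^2$. Write $Y_c=Y-\E(Y)$ and $h_c=h(Z)-\E(Y)$. The delta method then gives the convergence in distribution
\begin{equation}\label{clt}
\sqrt n\,(\widehat S-S)\longrightarrow\mathcal N\Big(0,\ \frac{\Var(2h_cY_c-h_c^2-SY_c^2)}{\Var(Y)^2}\Big).
\end{equation}
The truncation in \eqref{def:Shat} has no effect on the limit, as the variance vanishes when $S\in\{0,1\}$. This variance is the efficiency bound of the model in which the law of $(Z,Y)$ is unrestricted \cite{daveigagamboa,daveiga}.

Finally, the selection step in Definition \ref{def:est} cannot be dispensed with. Call an estimator quadratic if it has the form
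\[
\frac1n\sum_i a(Z_i,Y_i)+\frac1{n(n-1)}\sum_{i\ne j}Y_iY_jK(Z_i,Z_j),
\]
where $a$ and $K$ are deterministic and square integrable, and $K$ is symmetric. The sum of the squared empirical coefficients over a fixed set of warped wavelets is an example.

\begin{prop}\label{prop:quad}
Every quadratic estimator of $V$ has a maximal mean square error over $\Cv$ of at least $c\,n^{-12/(d+6)}$.
\end{prop}

As $6/(d+6)<\beta_d<\alpha_d$, quadratic estimators lose a power of $n$ on both classes whenever $d\ge7$.

\section{Sobol indices for an epidemic on a contact graph}\label{sec:epi}

Consider $N$ individuals linked by a directed graph, some of whom are infected at time $0$. The infection is chronic, so infected individuals remain infectious. Each edge $e$ has a type $\ell(e)\in\{1,\dots,p\}$. Once its origin is infected, it transmits after the delay $X_{\ell(e)}\varepsilon_e$, where $\varepsilon_e\ge0$. The noise $\varepsilon$ consists of the graph, the types, the initial cases and the $\varepsilon_e$, and its law is arbitrary. Independent exponential variables $\varepsilon_e$ give the Markov SI model with rates $1/X_\ell$. Sobol indices are the same whether the inputs are the rates or their inverses. We assume that the $X_\ell$ are independent, with densities bounded above and below on compact intervals of $(0,\infty)$.

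The infection time of individual $i$ is
\[
T_i=\min_{\pi}\sum_{e\in\pi}X_{\ell(e)}\varepsilon_e,
\]
where $\pi$ runs over the paths from an initial case to $i$, and $\min\emptyset=+\infty$. The mean prevalence over a period $[0,T]$ is
\[
Y=\frac1N\sum_{i=1}^N\Big(1-\frac{T_i}{T}\Big)_+\in[0,1].
\]
For a fixed noise, each finite $T_i$ is a concave function of $X$, so $Y$ is a convex function of $X$. Averaging over the noise and over the inputs outside $u$ preserves convexity. Hence $h\in\Cv$ for every group $u$. One sample therefore yields all the indices of order at most 7 with mean square error $C/n$, provided that $\Var(Y)\ge\sigma_0^2$. The constant depends neither on $N$, nor on the graph, nor on the law of the delays. No bound on second derivatives could hold with this uniformity, since $Y$ is piecewise affine in $X$ when the noise is constant.

The benefit of an intervention that removes or slows down some contacts is the difference of two such outputs. It need not be convex, but $h\in\Dc$. The same conclusion then holds for the indices of order at most 6.

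\section{Conclusion}\label{sec:concl}

Convexity can replace smoothness in the estimation of Sobol indices from a single sample, and it gives the parametric rate exactly up to order 7. For differences of convex functions the limit is 6. Kinks do not change the rate at which the mean response can be learned, but they do change the rate for its Sobol index.

Some questions remain. Our estimators search over nets of exponential size, so they settle the number of runs that is needed but are not practical algorithms. For $\Dc$ and $d\ge7$, a factor $n^{o(1)}$ separates our two bounds. We have also used the knowledge of $\mu$, which is usual in sensitivity analysis; the rates for an unknown and rough input density are not addressed here.

\section{Proofs}\label{sec:proofs}

For a box or an ellipsoid $E$, we write $|E|$ for its volume and $aE$ for its dilation by $a$ about its center. A supporting function of a convex function $g$ at $x$ is an affine minorant of $g$ that equals $g$ at $x$. If $A$ is such a function, then
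\begin{equation}\label{eq:second}
0\le(g-A)(x+y)\le g(x+y)+g(x-y)-2g(x).
\end{equation}
We set $\theta=1/(8\sqrt d)$.

\subsection{Three lemmas on convex functions}

\begin{lemma}\label{lem:mid}
Let $g$ be convex and $L$-Lipschitz on a cube of side at most 2. Cut this cube into cubes $J$ of side $w$, and let $A_J$ support $g$ at the center of $J$. Then $0\le g-A_J\le CLw$ on $J$, and $\sum_J\int_J(g-A_J)\le CLw^2$.
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:second}. The sum is the error of the midpoint rule for $\int g$. In dimension one, the error on an interval of length $w$ is at most $w^2/8$ times the increase of $g'$ on it, so the total error is at most $Lw^2/4$. In dimension $d$, replace the integral by the midpoint rule in one coordinate at a time.
\end{proof}

\begin{lemma}\label{lem:reverse}
Let $E$ be an open ellipsoid and $k\ge1$ an integer. There is a set $Q$ with $\theta E\subset Q\subset E$, partitioned into $k^d$ cells, with the following property. For every convex function $g\in L^2(E)$, there is a function $A$, affine on each cell, such that
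\[
\int_Q(g-A)^2\le Ck^{-3}\int_Eg^2.
\]
\end{lemma}

\begin{proof}
By affine invariance, we may take for $E$ the unit ball. Let $Q=[-\theta,\theta]^d$, cut into $k^d$ equal cubes, and let $L^2=\int_Eg^2$. If $|x|\le1/2$, then $g(x)$ is at most the mean of $g$ on the ball of center $x$ and radius $1/2$, so $g(x)\le CL$. Averaging the inequality $g(x)\ge2g((x+y)/2)-g(y)$ over $y\in E$ gives $g(x)\ge-CL$. By convexity, $g$ is then $CL$-Lipschitz on $\frac14E$, which contains $Q$. Multiply the two bounds of Lemma \ref{lem:mid}.
\end{proof}

The next lemma is related to the economical coverings of convex bodies \cite{baranylarman,arya}, where counts such as the first one in (iii) are known. We also need to count the thin ellipsoids. A self-concordant barrier gives all the estimates at once.

\begin{lemma}\label{lem:cover}
Let $g:(-2,2)^d\to[-1,1]$ be convex, and let $0<\eta\le1$. There are open ellipsoids $E_j\subset(-2,2)^d$, with centers $x_j\in[-1,1]^d$ and smallest semi-axes $r_j$, such that:
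\begin{itemize}
\item[(i)] the $\theta E_j$ cover $[-1,1]^d$, and each point belongs to at most $C$ of the $E_j$;
\item[(ii)] if $A_j$ supports $g$ at $x_j$, then $0\le g-A_j\le C\eta$ on $E_j$;
\item[(iii)] there are at most $C\eta^{-d/2}$ ellipsoids; for every $w>0$, at most $Cw\eta^{-(d+1)/2}$ of them have $r_j\le w$, and the union of the latter has volume at most $Cw^2/\eta$;
\item[(iv)] $r_i\le4r_j+|x-y|$ whenever $x\in E_i$ and $y\in E_j$.
\end{itemize}
\end{lemma}

\begin{proof}
\textbf{Step 1: a metric adapted to $g$.}
The set $\Omega=\{(x,t):x\in(-2,2)^d,\ t>g(x)\}$ is open and convex, and contains no line. Let $B$ be a barrier for $\Omega$ with parameter $\nu\le C$, as in Appendix \ref{app}.

Fix $x$. The function $t\mapsto B(x,t)+t/\eta$ is strictly convex, and tends to $+\infty$ as $t\downarrow g(x)$. Property (B3), applied to the point $(x,g(x))$ of $\overline\Omega$, gives $-\partial_tB\le\nu/(t-g(x))$. So there is a unique minimizer $t(x)$, and
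\begin{equation}\label{eq:t}
\partial_tB(x,t(x))=-1/\eta,\qquad 0<t(x)-g(x)\le\nu\eta.
\end{equation}
By the implicit function theorem, $t(\cdot)$ is of class $C^2$. Put $\Psi(x)=B(x,t(x))+t(x)/\eta$. Then $\nabla\Psi(x)=\nabla_xB(x,t(x))$, so $\Psi$ is of class $C^3$. For $y\in\R^d$, let $\hat y=(y,\nabla t(x)\cdot y)$. Differentiating \eqref{eq:t} gives $D^2B[\hat y,(0,1)]=0$, from which
\[
D^2\Psi[y,y]=D^2B[\hat y,\hat y],\qquad D^3\Psi[y,y,y]=D^3B[\hat y,\hat y,\hat y].
\]
Thus $\Psi$ is self-concordant. Write $|y|_x^2=D^2\Psi(x)[y,y]$ and $E(x,a)=\{x+y:|y|_x<a\}$.

If $|y|_x<1$, then $(x,t(x))\pm\hat y\in\Omega$ by (B2). Hence $x\pm y\in(-2,2)^d$ and
\begin{equation}\label{eq:flat}
g(x+y)+g(x-y)-2g(x)\le2\big(t(x)-g(x)\big)\le2\nu\eta.
\end{equation}
In particular, for $x\in[-1,1]^d$, the ellipsoid $E(x,1/2)$ lies in $Q_0=[-3/2,3/2]^d$. By (B1), the norms $|\cdot|_x$ and $|\cdot|_{x'}$ agree within a factor 2 when $x'\in E(x,1/2)$.

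\medskip\noindent
\textbf{Step 2: volume estimates.}
Let $x\in Q_0$, and let $e_i$ be a coordinate vector. Apply (B3) to $(x,t(x))$ and to $(x\pm e_i/2,1)\in\overline\Omega$. This gives $\frac12|\partial_i\Psi(x)|\le\nu+(1-t(x))/\eta\le C/\eta$. As $\nabla\Psi$ is injective, a change of variables gives the first bound below. The second follows by integrating $\partial_i^2\Psi$ along lines:
\[
\int_{Q_0}\det D^2\Psi\le C\eta^{-d},\qquad\int_{Q_0}\tr D^2\Psi\le C/\eta.
\]
Let $\mathfrak m$ be the measure with density $(\det D^2\Psi)^{1/2}$. Let $r(x)$ be the smallest semi-axis of $E(x,1)$, so that $r^{-2}\le\tr D^2\Psi$. The Cauchy--Schwarz and Markov inequalities give, for Borel sets $O\subset Q_0$ and $w>0$,
\begin{equation}\label{eq:vol}
\mathfrak m(O)\le C|O|^{1/2}\eta^{-d/2},\qquad\big|\{x\in Q_0:r(x)\le4w\}\big|\le Cw^2/\eta.
\end{equation}

\medskip\noindent
\textbf{Step 3: the covering.}
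Let $\delta=\theta/10$. For $x\in[-1,1]^d$, the comparison of norms gives $\mathfrak m(E(x,\delta))\ge c$. We can therefore choose a largest family of points $x_j\in[-1,1]^d$ such that the $E(x_j,\delta)$ are disjoint. Put $E_j=E(x_j,1/2)$.

For any $x\in[-1,1]^d$, the ellipsoid $E(x,\delta)$ meets some $E(x_j,\delta)$. Comparing the norms through a common point, we get $|x-x_j|_{x_j}<5\delta$, that is, $x\in\theta E_j$. Next, fix a point $x$ and consider the indices $j$ with $x\in E_j$. For the norm $|\cdot|_x$, the balls of radius $\delta/2$ around these $x_j$ are disjoint, and their centers are within distance 1 of $x$. There are thus at most $C$ such indices. This proves (i).

Claim (ii) follows from \eqref{eq:second} and \eqref{eq:flat}. On $E_j$ we have $r_j\le r\le4r_j$. So (iii) follows from \eqref{eq:vol}, since the $E(x_j,\delta)$ are disjoint and have $\mathfrak m$-measure at least $c$. Finally, (B1) and the bound $|y-x|_x\le|y-x|/r(x)$ give $r(y)\ge r(x)-|y-x|$. This proves (iv).
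\end{proof}

\subsection{Proofs of Propositions \ref{prop:convex} and \ref{prop:dc}}

Functions of $\Cv$ can be steep near the boundary. As in \cite{guntuboyinasen}, we use pieces that shrink towards it. Cut $(0,1)$ at the points $2^{-j}$ and $1-2^{-j}$, $j\ge1$, and call a box any product $R$ of $d$ of the resulting intervals. The sets $2R$ lie in $(0,1)^d$, each point belongs to at most $C$ of them, and $\sum_R|R|^a<\infty$ for all $a>0$. For $0<t\le1$, there are at most $C\log^d(2/t)$ boxes with $|R|\ge t^2$. The other boxes have total volume at most $t\sum_R|R|^{1/2}\le Ct$. An affine map sends $(R,2R)$ to $([-1,1]^d,[-2,2]^d)$, so Lemma \ref{lem:cover} can be used on each box.

\begin{proof}[Proof of Proposition \ref{prop:convex}]
Keep the boxes with $|R|\ge\eta^{10}$. The others have total volume at most $C\eta^5\le C\eta^2k^{-3}$. On each kept box, apply Lemma \ref{lem:cover} to $h_0$ with the tolerance $\eta_R=\min(1,\eta|R|^{-1/4})$. List all the resulting ellipsoids and affine functions as $(E_j,A_j)$. The ellipsoids have bounded overlap, and their number is at most
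\[
C\sum_{R\text{ kept}}\big(1+\eta^{-d/2}|R|^{d/8}\big)\le C\eta^{-d/2}.
\]
Let $Q_j\subset E_j$ be given by Lemma \ref{lem:reverse}, and let $Q_j'=Q_j\setminus\bigcup_{i<j}Q_i$. These disjoint sets cover the kept boxes. Let $W$ be spanned by $h_0$ and by the functions $A\ind_{J\cap Q_j'}$, where $A$ is affine and $J$ is a cell of $Q_j$. Then $\dim W\le C\eta^{-d/2}k^d$.

Let $h\in\Cv$. Lemma \ref{lem:reverse} applies to the convex function $h-A_j$ on $E_j$. Using (ii) and the bounded overlap, we obtain
\begin{align*}
\dist^2(h,W)&\le Ck^{-3}\sum_j\int_{E_j}(h-A_j)^2+C\eta^2k^{-3}\\
&\le Ck^{-3}\Big(\|h-h_0\|^2+\sum_R\eta_R^2|R|+\eta^2\Big).
\end{align*}
It remains to note that $\sum_R\eta_R^2|R|\le\eta^2\sum_R|R|^{1/2}\le C\eta^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:dc}]
\textbf{Step 1: one box.}
We first prove the approximation statement on $[-1,1]^d$, for the restrictions of convex functions $g:(-2,2)^d\to[-1,1]$. Set
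\[
w=1/\lceil M^{2/d}\rceil,\qquad\eta=w^{(d+2)/(d+1)}.
\]
Then $w\eta^{-(d+1)/2}=w^{-d/2}\le CM$ and $\eta w^2\le M^{-s}$. Cut $[-1,1]^d$ into cubes $J$ of side $w$, and let $W$ be the space of functions that are affine on each of them. It does not depend on $g$, and $\dim W\le CM^2$.

Apply Lemma \ref{lem:cover} to $g$. Let $O$ be the union of the cubes whose center lies in some $\theta E_j$ with $r_j\le\sqrt d\,w$. Any other cube $J$ has its center in some $\theta E_j$ with $r_j>\sqrt d\,w$, and so $J\subset(\theta+\frac12)E_j\subset E_j$. Let $A_J$ support $g$ at the center of $J$. The second differences of $g$ are those of $g-A_j$, so \eqref{eq:second} and (ii) give $0\le g-A_J\le C\eta$ on $J$. Since $g$ is $C$-Lipschitz on $[-1,1]^d$, Lemma \ref{lem:mid} yields
\begin{equation}\label{eq:good}
\sum_{J\not\subset O}\int_J(g-A_J)^2\le C\eta w^2.
\end{equation}

Let $\mathcal J$ be the set of the indices $i$ such that $E_i$ meets $O$. By (iv), these have $r_i\le Cw$. By (iii), $\Card(\mathcal J)\le CM$ and $|O|\le Cw^2/\eta$. On $O$, we have $0\le g-\max_{i\in\mathcal J}A_i\le C\eta$. The coefficients of the $A_i$ are bounded by $C$. Round them to multiples of $\eta$, call $A_i'$ the resulting functions, and put $g^*=\ind_O\max_{i\in\mathcal J}A_i'$, with $g^*=0$ if $O$ is empty. Then $|g^*|\le C$ and
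\[
\int_O(g-g^*)^2\le C\eta^2|O|\le C\eta w^2.
\]
Together with \eqref{eq:good}, this shows that the squared distance from $g-g^*$ to $W$ is at most $CM^{-s}$.

Let us count the possible functions $g^*$. Ellipsoids are positivity sets of quadratic polynomials, so they form a Vapnik--Chervonenkis class. By Sauer's lemma, they cut out at most $M^C$ subsets of the set of centers of the cubes. The set $O$ is determined by at most $CM$ such subsets. There are also at most $CM$ functions $A'_i$, each with at most $M^C$ possible values. Hence the logarithm of the number of possible $g^*$ is at most $CM\log M$.

\medskip\noindent
\textbf{Step 2: all the boxes.}
Keep the boxes with $|R|\ge M^{-2s}$, and apply Step 1 on each of them with $M_R=2+M|R|^{1/(2s)}$ in place of $M$. Summing over the kept boxes,
\[
\sum M_R^2\le CM^2,\qquad\sum M_R\log M_R\le CM\log M,\qquad\sum|R|M_R^{-s}\le CM^{-s}.
\]
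The other boxes have total volume at most $CM^{-s}$, and we approximate by $0$ there. The sum of the spaces and the product of the finite families give the result for $h\in\Cv$. Replacing $\G$ by $\G-\G$ gives it for $h\in\Dc$.

Finally, $\Pi$ acts separately on disjoint rectangles $J$. An affine function $A$ satisfies $\sup_JA^2\le C\mu(J)^{-1}\int_JA^2d\mu$, and $\int_J(\Pi g)^2d\mu\le\int_Jg^2d\mu$. This proves that $\|\Pi g\|_\infty\le C\|g\|_\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{th:upper}}

\textbf{Step 1: the selection.}
Let $\G$ be a finite set of functions bounded by $C$, contained in a closed subspace of $L^2(\mu)$ with orthogonal projection $P$. We claim that
\begin{equation}\label{eq:sel}
\E\|\sel(\G)-Ph\|^4\le C\Big(\min_{g\in\G}\|g-Ph\|^2+\frac{1+\log\Card(\G)}{n}\Big)^2.
\end{equation}
Let $g_0$ attain the minimum, and let $\bar\gamma_m=\gamma_m-\E\gamma_m$. For $x>0$, put $y=x+\log\Card(\G)$. By Bernstein's inequality and a union bound, with probability at least $1-e^{-x}$, all $g\in\G$ satisfy
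\[
\bar\gamma_m(g-g_0)\le\|g-g_0\|\sqrt{2y/m}+Cy/m\le\tfrac18\|g-g_0\|^2+Cy/m.
\]
Since $\E\gamma_m(g)=\int g\,Ph\,d\mu$, the function $\tilde g=\sel(\G)$ satisfies
\[
\|\tilde g-Ph\|^2\le\|g_0-Ph\|^2+2\bar\gamma_m(\tilde g-g_0).
\]
On the above event, it follows that $\|\tilde g-Ph\|^2\le3\|g_0-Ph\|^2+Cy/m$. Integrating the tail gives \eqref{eq:sel}.

\medskip\noindent
\textbf{Step 2: the correction.}
Condition on the first half of the sample. Write $\Delta=h-\tilde h$, and let $\Pi$ be the projection on $W$. In both cases, $|\tilde h|\le C$. We have
\[
(2Y\tilde h-\tilde h^2)-(2Yh-h^2)=-\Delta\,(2Y-\tilde h-h).
\]
Evaluated at $Z$, this variable has mean $-\|\Delta\|^2$ and variance at most $C\|\Delta\|^2$. The second term of \eqref{def:Vhat} is a $U$-statistic with mean $\|\Pi\Delta\|^2$. By Hoeffding's formula, its variance is at most
\[
\frac Cm\|\Pi\Delta\|^2+\frac C{m^2}\iint K^2\,d\mu\,d\mu\le\frac Cm\|\Delta\|^2+\frac{C\dim W}{m^2}.
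\]
Since $\|\Delta\|^2-\|\Pi\Delta\|^2=\dist^2(\Delta,W)$, and since the two halves play symmetric roles,
\begin{equation}\label{eq:oracle}
\E\big[(\widehat V-V-\zeta_n)^2\big]\le C\,\E\Big[\dist^4(\Delta,W)+\frac{\|\Delta\|^2}n+\frac{\dim W}{n^2}\Big].
\end{equation}

\medskip\noindent
\textbf{Step 3: the rates.}
In case (a), \eqref{eq:sel} gives $\E\|\Delta\|^4\le C\eta_n^4$. As $\tilde h\in W$, we have $\dist(\Delta,W)=\dist(h,W)$. By Proposition \ref{prop:convex} and the identity $n^{-1}=\eta_n^{2+d/2}$, the right hand side of \eqref{eq:oracle} is at most
\[
C\eta_n^4\big(k^{-6}+\eta_n^{d/2}+\eta_n^{d/2}k^d\big)\le C\eta_n^{4+3d/(d+6)}=Cn^{-2\alpha_d}.
\]

In case (b), apply \eqref{eq:sel} to $(\mathrm{Id}-\Pi)\G$, with $P=\mathrm{Id}-\Pi$. By Proposition \ref{prop:dc},
\[
\E\dist^4(\Delta,W)\le C\Big(M^{-s}+\frac{M\log M}n\Big)^2\le C\Big(\frac{\log n}n\Big)^{2\beta_d}.
\]
Applying \eqref{eq:sel} to $\mathcal N-\mathcal N$ gives $\E\|\Pi\Delta\|^2\le C\eta_n^2$. The other two terms of \eqref{eq:oracle} are thus at most a constant times $\eta_n^2/n+(\log n/n)^{\beta_d}/n+M^2/n^2$. Each of these is $O((\log n/n)^{2\beta_d})$, because $\eta_n^2/n\le n^{-2\alpha_d}$ and $\beta_d<\alpha_d<1$.\qed

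\subsection{Proof of Theorem \ref{th:lower} for convex functions}\label{sec:lowconv}

From now on, $Y\in\{-1,1\}$ and $|h|\le1/2$. The law of $(Z,Y)$ is then determined by $h$, and $\Var(Y)\ge3/4$.

Consider first $h(z)=t(z_1-\int z_1d\mu)$, with $t=1/4$ or $t=1/4+1/(4\sqrt n)$. The Kullback divergence between the two laws of the sample is bounded, and the two indices differ by at least $c/\sqrt n$. Le Cam's two-point bound gives $\mathcal R_n(\Dc)\ge\mathcal R_n(\Cv)\ge c/n$. This settles $d\le7$ for $\Cv$, and $d\le6$ for $\Dc$.

\medskip\noindent
\textbf{Step 1: gluing.}
Let $\Gamma=[-2d-4,2d+4]^d$. Fix a smooth function $\chi$ with values in $[0,1]$, supported in the interior of $\Gamma$ and equal to 1 on $\frac12\Gamma$. Cut $(0,1)^d$ into $b^d$ equal cubes $I_j$, and let $\Phi_j$ be the homothety from $I_j$ to $\Gamma$. For a family $F=(F_j)$ of functions on $\Gamma$, set
\[
\mathcal S(F)=c_0b^{-2}\sum_j\ind_{I_j}\,(\chi F_j)\circ\Phi_j,\qquad q(x)=\frac{|x|^2}{4d}.
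\]
Suppose that the $F_j$ are smooth and that, on $\Gamma$,
\begin{equation}\label{eq:semi}
|F_j|\le C_0,\qquad|\nabla F_j|\le C_0,\qquad D^2F_j\succeq-C_0\,\mathrm{Id}.
\end{equation}
By the product rule, $D^2(\chi F_j)\succeq-CC_0\,\mathrm{Id}$. So we can choose $c_0$, depending only on $d$ and $C_0$, such that
\begin{equation}\label{eq:glue}
|\mathcal S(F)|\le b^{-2}/16\qquad\text{and}\qquad q+\mathcal S(F)\in\Cv.
\end{equation}

Let $\Lambda(t)=\sqrt{1+t^2}$, so that $\Lambda''\ge1/3$ on $[-1,1]$. Let $\psi\ne0$ be the $N$-th derivative of a smooth function supported in $(-1,1)$, normalized so that $|\psi''|\le1/3$. In this subsection, $N=d$. For $k\ge1$, put $\Lambda_k(t)=\Lambda(kt)/k$ and $\psi_k(t)=\psi(kt)/k$.

\medskip\noindent
\textbf{Step 2: an oscillation hidden in a random kink.}
Let $U$ be uniform on the unit sphere. Let $T$ be independent of $U$ and uniform on $[-T_0,T_0]$, where $T_0=1+\max_\Gamma|x|$. Set
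\[
G(x)=\Lambda_k(U\cdot x-T),\qquad H(x)=\psi_k(U\cdot x-T).
\]
The functions $G$ and $G\pm H$ are convex, and they satisfy \eqref{eq:semi} with $C_0$ independent of $k$. Since $|H|\le C/k$ and $H$ vanishes outside a slab of width $2/k$, we have $\|\chi H\|_2^2\le Ck^{-3}$. Integrating over $T$ gives $\E\|\chi H\|_2^2=ck^{-3}$. Moreover, for every $\phi\in L^2$,
\begin{equation}\label{eq:radon}
\E\Big(\int\chi H\phi\Big)^2\le Ck^{-3-d}\|\phi\|_2^2.
\end{equation}
This is the usual Plancherel computation for ridge functions (see \cite{candes}). Indeed, $|\widehat\psi(\lambda)|^2\le C\min(1,|\lambda|^{2d})\le C|\lambda|^{d-1}$, so that $|\widehat{\psi_k}(\lambda)|^2\le Ck^{-3-d}|\lambda|^{d-1}$. By Plancherel's formula in the variable $T$, the left hand side of \eqref{eq:radon} is at most
\[
C\,\E\int_\R|\widehat{\psi_k}(\lambda)|^2\,|\widehat{\chi\phi}(\lambda U)|^2d\lambda\le Ck^{-3-d}\,\E\int_\R|\lambda|^{d-1}|\widehat{\chi\phi}(\lambda U)|^2d\lambda.
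\]
In polar coordinates, the last expectation equals $C\|\chi\phi\|_2^2$.

Take independent copies $(G_j,H_j)$, one for each cube, and let $h=q+\mathcal S\big((G_j+\sigma_jH_j)_j\big)$. Under the prior $\pi_0$, all the $\sigma_j$ are 0. Under the prior $\pi_1$, they are independent uniform signs. By \eqref{eq:glue}, $h\in\Cv$ and $|h|\le1/2$. Let $\bar h$ be the common mean of $h$ under the two priors. On $I_j$, we can write
\[
h=\bar h+g_j+\sigma_jv_j,\qquad v_j=c_0b^{-2}(\chi H_j)\circ\Phi_j,
\]
where $\E g_j(x)=0$ and $|g_j|\le b^{-2}/8$. We extend $g_j$ and $v_j$ by zero outside $I_j$. With $a=b^{-4-d}$, a change of scale gives
\begin{equation}\label{eq:prior}
\begin{gathered}
\|g_j\|^2\le Ca,\qquad\|v_j\|^2\le Cak^{-3},\qquad\E\|v_j\|^2\ge cak^{-3},\\
\E\Big(\int v_j\phi\,d\mu\Big)^2\le Cak^{-3-d}\|\phi\|^2\quad\text{for all }\phi\in L^2(\mu).
\end{gathered}
\end{equation}

\medskip\noindent
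\textbf{Step 3: the two mixtures are close.}
Take $b=\lceil n^{1/(d+4)}\rceil$, so that $a\asymp1/n$. Suppose for now that the sample size is Poisson with mean $2n$. The data in the different cubes are then independent under both mixtures. Fix a cube $I_j$, let $n_j$ be the number of points in it, and write $(g,v,\sigma)$ for $(g_j,v_j,\sigma_j)$.

Let $\mathbb Q$ be the law of the data in $I_j$ when $h=\bar h$. When $h=\bar h+\phi$, their likelihood ratio with respect to $\mathbb Q$ is
\[
L_\phi=\prod_{Z_i\in I_j}\big(1+\xi_i\phi(Z_i)\big),\qquad\xi_i=\frac{Y_i}{1+Y_i\bar h(Z_i)}.
\]
We have $|\xi_i|\le2$. Under $\mathbb Q$ and given $Z_i$, the variable $\xi_i$ has mean 0 and variance $1/(1-\bar h^2(Z_i))$. The densities of the two mixtures are $L^0=\E L_g$ and $L^1=\E L_{g+\sigma v}$, where $\E$ acts on the prior.

Recall that $g$ is centered, and that $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. Jensen's inequality thus gives $L^0\ge\exp(\E\log L_g)\ge\exp(-b^{-4}n_j)$. The chi-square divergence in the cube $I_j$ therefore satisfies
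\[
\chi_j^2=\E_{\mathbb Q}\frac{(L^1-L^0)^2}{L^0}\le\E_{\mathbb Q}\big[e^{b^{-4}n_j}(L^1-L^0)^2\big].
\]
By the exponential formula for Poisson processes,
\[
\E_{\mathbb Q}\big[e^{b^{-4}n_j}L_\phi L_{\phi'}\big]=e^{2n\mu(I_j)(e^{b^{-4}}-1)}\,e^{[\phi,\phi']},\qquad[\phi,\phi']=2ne^{b^{-4}}\int_{I_j}\frac{\phi\phi'}{1-\bar h^2}\,d\mu.
\]
The first factor is at most $C$. Let $(g',v')$ be an independent copy of $(g,v)$, and put $x=[v,g']$, $y=[g,v']$ and $z=[v,v']$. Expanding the square and averaging over the signs, we find $\chi_j^2\le C\,\E\big(e^{[g,g']}|D|\big)$, where
\begin{align*}
D&=\cosh x\cosh y\cosh z+\sinh x\sinh y\sinh z-\cosh x-\cosh y+1\\
&=(\cosh x-1)(\cosh y-1)+\cosh x\cosh y\,(\cosh z-1)+\sinh x\sinh y\sinh z.
\end{align*}
By \eqref{eq:prior}, the numbers $[g,g']$, $x$, $y$ and $z$ are bounded by $C$. Hence $\chi_j^2\le C\,\E(x^2y^2+z^2)$. Conditioning on $(g',v')$ and using \eqref{eq:prior} again, we get
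\[
y^2\le Ck^{-3},\qquad\E(x^2)\le Ck^{-3-d},\qquad\E(z^2)\le Ck^{-6-d}.
\]
So $\chi_j^2\le Ck^{-6-d}$. Take $k=C_1b^{d/(d+6)}$, with $C_1$ a large constant. The divergence between the full mixtures is then $\prod_j(1+\chi_j^2)-1\le1/16$, and their total variation distance is at most $1/8$. The Poisson size is at least $n$ with probability tending to 1. Hence the distance between the mixtures for $n$ observations is at most $1/4$.

\medskip\noindent
\textbf{Step 4: the functional is separated.}
Let $d\ge8$. The means of $V$ under $\pi_1$ and $\pi_0$ differ by
\[
\delta_n=\sum_j\E\|v_j\|^2\asymp b^{-4}k^{-3}\asymp n^{-\alpha_d}.
\]
Under each prior, $V$ is a sum of $b^d$ independent terms, each within $Cb^{-2-d}$ of a constant. Its variance is thus at most $Cb^{-4-d}\le C/n$. This is $o(\delta_n^2)$, since $\alpha_d<1/2$.

Given an estimator $\check V$, compare it with the midpoint of the two means. By Step 3, the two error probabilities of this test add up to at least $3/4$. By Chebyshev's inequality, under one of the priors we therefore have $|\check V-V|\ge\delta_n/4$ with probability at least $1/4$. The maximal mean square error of $\check V$ is at least $c\,n^{-2\alpha_d}$. The second part of Lemma \ref{lem:SV} transfers this bound to $S$.\qed

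\subsection{Proof of Theorem \ref{th:lower} for differences of convex functions}

Let $d\ge7$. We may now subtract the kink and keep only the oscillation. We place it along a surface that is random at many scales, and cut it into pieces with independent signs. The pieces have the parabolic shape of curvelets \cite{curvelets}. We use the second moment method, and control the overlap of two independent surfaces on a tree, in the spirit of \cite{maze}.

Fix an integer $L\ge1$. In this subsection, constants may depend on $L$. Let $\rho$ be a large even integer, and set
\[
\ell_i=\rho^{-i},\qquad k=\ell_{L+1}^{-2}=\rho^{2L+2},\qquad b=\lfloor k^{1/d}\rfloor.
\]
We use the notation of Step 1 of Section \ref{sec:lowconv}, with $N=(L+1)(d+1)$.

\medskip\noindent
\textbf{Step 1: the prior.}
The cell of level 0 is $[-1/2,1/2]^{d-1}$. The children of a cell $Q$ of level $i$ are the $(\rho/2)^{d-1}$ cubes of side $\ell_{i+1}$ that partition $\frac12Q$. Fix a smooth function $\vartheta$ with values in $[0,1]$, supported in $(-1/2,1/2)^{d-1}$ and equal to 1 on $[-1/4,1/4]^{d-1}$. For a cell $Q$ of level $i$ and center $z_Q$, put $\vartheta_Q(z)=\vartheta((z-z_Q)/\ell_i)$.

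Let the $(a_Q,e_Q)$ be independent and uniform on $[-1,1]\times[-1,1]^{d-1}$, and let the $\sigma_Q$ be independent uniform signs. Writing $x=(z,t)\in\R^{d-1}\times\R$, define
\begin{gather*}
\varphi(z)=\sum_{i=0}^{L-1}\ \sum_{Q\text{ of level }i}\vartheta_Q(z)\big(\ell_i^2a_Q+\ell_i\,e_Q\cdot(z-z_Q)\big),\\
\omega(z)=\sum_{Q\text{ of level }L+1}\sigma_Q\vartheta_Q(z),\qquad H(x)=\omega(z)\,\psi_k\big(t-\varphi(z)\big).
\end{gather*}
We have $|\varphi|\le d+1$, so $H$ is supported in $\frac12\Gamma$. Also, $\int H=0$ and $\|H\|_2^2=ck^{-3}$.

The function $y(x)=t-\varphi(z)$ has first and second derivatives bounded by $C$. Moreover $|\omega|\le1$, $|\nabla\omega|\le C\sqrt k$ and $|D^2\omega|\le Ck$. Hence $|H|+|\nabla H|\le C$, and for $\xi\in\R^d$,
\begin{align*}
D^2H[\xi,\xi]&=\omega\psi_k''\,(\nabla y\cdot\xi)^2+2\psi_k'\,(\nabla y\cdot\xi)(\nabla\omega\cdot\xi)+\omega\psi_k'D^2y[\xi,\xi]+\psi_kD^2\omega[\xi,\xi]\\
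&\ge-C_2\,k(\nabla y\cdot\xi)^2\,\ind_{\{|ky|\le1\}}-C|\xi|^2
\end{align*}
for some constant $C_2$. Put $G=3C_2\Lambda_k(y)$. Then both $G$ and $G+H$ satisfy \eqref{eq:semi}, with $C_0$ independent of $\rho$. Take independent copies in the $b^d$ cubes. By \eqref{eq:glue},
\[
h=\mathcal S\big((H_j)_j\big)=\Big(q+\mathcal S\big((G_j+H_j)_j\big)\Big)-\Big(q+\mathcal S\big((G_j)_j\big)\Big)
\]
belongs to $\Dc$, and $|h|\le1/8$. Since $\int h=0$, its Sobol index satisfies
\begin{equation}\label{eq:sepdc}
S\ge\Var\big(h(Z)\big)\ge\|h\|_2^2/\kappa\ge c\,b^{-4}k^{-3}\ge c\,k^{-(3d+4)/d}.
\end{equation}
We will test this prior against $h=0$, for which $S=0$.

\medskip\noindent
\textbf{Step 2: contacts between two surfaces.}
Let primes denote an independent copy. On a cell $Q$ of level $i\le L$, the terms of $\varphi-\varphi'$ of levels smaller than $i$ add up to an affine function $A_Q$. Say that $Q$ is a contact if
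\[
|\nabla A_Q|_\infty\le3\ell_i\qquad\text{and}\qquad|A_Q(z_Q)|\le3d\,\ell_i^2.
\]
If $i<L$, the affine function of each child of $Q$ is
\[
A_Q(z)+\ell_i^2(a_Q-a_Q')+\ell_i(e_Q-e_Q')\cdot(z-z_Q).
\]
This formula has two consequences. First, if a child is a contact, then
\[
|\nabla A_Q|_\infty\le2\ell_i+3\ell_{i+1},\qquad|A_Q(z_Q)|\le2\ell_i^2+3d\,\ell_{i+1}^2+3d\,\ell_i\ell_{i+1},
\]
so $Q$ is itself a contact as soon as $\rho\ge6d$. Second, for a given child to be a contact, $e_Q$ must lie in a cube of side $6/\rho$, and then $a_Q$ must lie in an interval of length $6d/\rho^2$. Let $X_Q\le\rho^{d-1}$ be the number of children of $Q$ that are contacts. Given the variables of levels smaller than $i$, its mean is therefore at most $C\rho^{-2}$.

Let $N_Q$ be the number of contacts of level $L$ contained in $Q$, and let $\lambda=\rho^{-d-1}$. Let $m_i$ be the supremum of the conditional mean of $e^{\lambda N_Q}-1$, over the cells $Q$ of level $i$ and over the values of the variables of smaller levels. Then $m_L\le2\lambda$. Given the variables of levels up to $i$, the counts in the children of $Q$ are independent, and they vanish for the children that are not contacts. If $m_{i+1}\rho^{d-1}\le1$, then $(1+m_{i+1})^{X_Q}-1\le2m_{i+1}X_Q$, and thus
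\[
m_i\le C\rho^{-2}m_{i+1}.
\]
For large $\rho$, this condition holds at every level by downward induction. The total number $N_*$ of contacts of level $L$ thus satisfies
\begin{equation}\label{eq:tree}
\E\,e^{\lambda N_*}\le1+C\rho^{-2L-d-1}\le1+\frac C{\rho k}.
\end{equation}

\medskip\noindent
\textbf{Step 3: the second moment.}
Let $\Xi(y)=\int\psi(t)\psi(t+y)\,dt$. It is the $N$-th derivative of a smooth function supported in $[-2,2]$. Integrating in $t$, we get
\[
\int HH'=\sum_{Q\text{ of level }L+1}\sigma_Q\sigma_Q'\,c_Q,\qquad c_Q=k^{-3}\int\vartheta_Q^2(z)\,\Xi\big(kA_P(z)\big)\,dz,
\]
where $P$ is the parent of $Q$. In all cases, $|c_Q|\le Ck^{-3}\ell_{L+1}^{d-1}=Ck^{-(d+5)/2}$.

Suppose that $P$ is not a contact. If $|\nabla A_P|_\infty\le3\ell_L$, then $|A_P|\ge\ell_L^2$ on $P$. So $k|A_P|\ge\rho^2>2$, and $c_Q=0$. Otherwise, in the variable $(z-z_Q)/\ell_{L+1}$, the affine function $kA_P$ has a partial derivative larger than $3\rho$ in absolute value. Integrating by parts $N$ times in that direction gives $|c_Q|\le C\rho^{-N}k^{-(d+5)/2}$.

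Consider first $n'=\lceil2\kappa n\rceil$ observations with a uniform design. Let $\chi^2$ be the divergence between the mixture and the law under $h=0$. Then
\[
1+\chi^2=\E\Big(1+\int hh'\Big)^{n'}\le\Big(\E\exp\Big(\tau\int HH'\Big)\Big)^{b^d},
\]
with $\tau\le Cnb^{-4-d}$. Put $e_d=(d^2+7d+8)/(2d)$, so that $\tau k^{-(d+5)/2}\le Cnk^{-e_d}$. As $\rho^d=k^{d/(2L+2)}$, we can choose $\rho$ in such a way that
\begin{equation}\label{eq:k}
k\asymp n^{1/(e_d-d/(2L+2))},
\end{equation}
and that the two bounds on $c_Q$ become $\tau|c_Q|\le\rho^{-d}$ and $\tau|c_Q|\le\rho^{-d-N}$. There are at most $\rho^{(L+1)(d-1)}$ cells of level $L+1$, and at most $\rho^{d-1}N_*$ of them have a contact as parent. Averaging over the signs gives
\[
\prod_Q\cosh(\tau c_Q)\le\exp\Big(\sum_Q\tau^2c_Q^2\Big)\le\exp\Big(\lambda N_*+\frac1{\rho k}\Big).
\]
By \eqref{eq:tree} and since $b^d\le k$, we conclude that $1+\chi^2\le e^{C/\rho}$, which tends to 1.

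\medskip\noindent
\textbf{Step 4: conclusion.}
Keep each of the $n'$ observations with probability $\kappa^{-1}\frac{d\mu}{dx}(Z_i)$. With probability tending to 1, this produces at least $n$ observations with design $\mu$. So the total variation distance between the two laws of our sample also tends to 0. By \eqref{eq:sepdc}, $\mathcal R_n(\Dc)\ge c\,k^{-2(3d+4)/d}$. By \eqref{eq:k}, this is at least $c\,n^{-2\beta(L)}$, where
\[
\beta(L)=\frac{3d+4}{d\,\big(e_d-d/(2L+2)\big)}\longrightarrow\frac{3d+4}{d\,e_d}=\beta_d\qquad\text{as }L\to\infty.
\]
Given $\beta>\beta_d$, it suffices to choose $L$ with $\beta(L)\le\beta$.\qed

\subsection{Proof of Proposition \ref{prop:quad}}

Let $r^2$ be the maximal mean square error, and consider outputs in $\{-1,1\}$. When $h=0$, the two sums that form the estimator are uncorrelated. The second has variance $2\|K\|^2/(n(n-1))$, where $\|K\|$ is the norm in $L^2(\mu\otimes\mu)$. Hence $\|K\|\le nr$.

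For a general $h$, the bias is the sum of an affine function of $h$ and of $\langle h,Kh\rangle-\|h\|^2$, with the scalar product of $L^2(\mu)$. Use Step 2 of Section \ref{sec:lowconv} with $b=1$, and write $v=v_1$. The second difference of the bias at the three functions obtained for $\sigma_1\in\{-1,0,1\}$ gives $\|v\|^2\le\langle v,Kv\rangle+2r$. Let $v'$ be an independent copy of $v$. By the Cauchy--Schwarz inequality and \eqref{eq:prior},
\[
ck^{-3}\le\E\|v\|^2\le\|K\|\,\big(\E\langle v,v'\rangle^2\big)^{1/2}+2r\le\big(Cnk^{-3-d/2}+2\big)\,r.
\]
Taking $k=n^{2/(d+6)}$ gives $r\ge c\,n^{-6/(d+6)}$.\qed

\appendix

\section{Self-concordant barriers}\label{app}

We state the results of Nesterov and Nemirovskii \cite[Th.~2.1.1, Prop.~2.3.2 and Th.~2.5.1]{nn} that are used in Lemma \ref{lem:cover}. Let $B$ be a function of class $C^3$ on an open convex set $\Omega\subset\R^D$, with a positive definite Hessian. Write $|y|_x^2=D^2B(x)[y,y]$. The function $B$ is self-concordant if $|D^3B(x)[y,y,y]|\le2|y|_x^3$ for all $x$ and $y$. It then has the following property.
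\begin{itemize}
\item[(B1)] If $x,x'\in\Omega$ and $a=|x'-x|_x<1$, then $(1-a)|y|_x\le|y|_{x'}\le|y|_x/(1-a)$ for all $y$.
\end{itemize}
It is a barrier with parameter $\nu$ if, in addition, it tends to $+\infty$ at every boundary point of $\Omega$ and $(DB(x)[y])^2\le\nu|y|_x^2$ for all $x$ and $y$. In this case:
\begin{itemize}
\item[(B2)] if $x\in\Omega$ and $|y|_x<1$, then $x+y\in\Omega$;
\item[(B3)] $DB(x)[x'-x]\le\nu$ for all $x\in\Omega$ and $x'\in\overline\Omega$.
\end{itemize}
Every non-empty open convex subset of $\R^D$ that contains no line has a barrier whose parameter is at most an absolute constant times $D$.

\end{document}
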